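# On the Need for a Secret Key in Secure Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study index coding in which no eavesdropper may learn about any single message outside its side information, with vanishing error probability and vanishing unnormalized leakage. Secure composite coding uses a shared secret key of vanishing rate. We show that such a key can be indispensable for every coding scheme. For an explicit problem with three non-colluding eavesdroppers, the keyless secure capacity region contains only the zero tuple. One key bit, regardless of the message lengths, gives zero error and perfect secrecy at positive rates approaching the boundary of the non-secure capacity region. For three eavesdroppers, it is undecidable whether the key is needed. For two, a key of vanishing rate never affects secure feasibility, which we characterize. For one, such a key does not enlarge the capacity region provided that every receiver of a protected message knows at least two messages unknown to the eavesdropper. Even then, one key bit can be necessary if the message lengths are prescribed exactly.

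## I. Introduction

In secure index coding, a server broadcasts messages to receivers with side information while hiding each individual message from an eavesdropper. The messages protect one another, so it is natural to hope that no separate key is required. Liu, Vellambi, Kim and Sadeghi [1] gave a polymatroidal outer bound and a composite coding inner bound for this problem, and matched them for up to four messages. In most of those cases, their scheme uses a secret key of vanishing rate shared by the server and the receivers. This paper asks whether such a key is only a convenience of the analysis, or whether it changes what can be communicated.

Dau, Skachek and Chee [2] introduced the security requirement. Ong *et al.* [3] allowed the eavesdropper's side information to be any one of several sets. They settled feasibility for a single set and for all sets of a given size, and studied randomness private to the server. Keys of positive rate under stronger secrecy requirements are treated in [4], [5], and conditions for keyless feasibility with constraints on the receivers appear in [5], [6]. In classical secrecy problems, leakage of vanishing rate can be removed without loss of rate [7], which suggests that a vanishing key should not matter. On the other hand, one bit of cooperation can raise the maximal-error capacity of a noisy network [8]. Our broadcast link is noiseless, and our error criterion is the average one.

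We show that one key bit can separate complete infeasibility from perfect security at optimal rate. Section II gives the model. Section III states this result, which uses three eavesdroppers, and an undecidability theorem. Section IV describes the construction. Section V shows that three is the least number of eavesdroppers for which a vanishing key affects feasibility, and then treats the one-eavesdropper model of [1].

The encoding of group presentations by points and lines is the Dowling–von Staudt construction. It was used for exact entropy constraints by Matúš [9] and by Kühne and Yashfe [10], and Li [11] used a related encoding. Equations without matrix solutions were exploited in [12], and approximation with entropy errors of vanishing rate was studied in [10], [13]. Kaced and Romashchenko [14] showed that exact and limiting entropy constraints can have different consequences. A capacity converse lies between these two regimes, because it must tolerate small errors in probability and arbitrary message lengths. We handle the errors by a stability argument, related to a theorem of Levi described in [15] and to homomorphism testing [16]. We handle the lengths by building on the observation in [1] that security forces equalities between rates.

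## II. System Model

Let $[n]=\{1,\dots,n\}$. A server holds independent uniform messages $X_i\in\{0,1\}^{t_i}$, $i\in[n]$. Receiver $i$ wants $X_i$ and knows $X_{A_i}$, where $A_i\subseteq[n]\setminus\{i\}$. We write this as $(i\,|\,A_i)$.

There are $m$ non-colluding eavesdroppers, and the $j$-th knows $X_{E_j}$. Equivalently, there is one eavesdropper whose side information is one of $m$ given sets [3]. The model of [1] has $m=1$.

The server and the receivers share a uniform key $M\in\{0,1\}^k$, independent of the messages. A code consists of an encoder $Y=\phi(X_{[n]},M)\in\{0,1\}^r$ and decoders $\hat X_i=\psi_i(Y,X_{A_i},M)$. It is *keyless* if $k=0$. It is an *$(\epsilon,\delta)$ code* if

$$\mathsf P\{\hat X_{[n]}\ne X_{[n]}\}\le\epsilon,\qquad I(X_i;Y\,|\,X_{E_j})\le\delta\quad\text{for all } j\in[m],\ i\notin E_j .$$

The secure capacity region $\mathcal C^{\rm s}$ is the set of limits of $(t_1/r,\dots,t_n/r)$ along sequences of keyless codes with $\epsilon,\delta\to0$. The region $\mathcal C^{\rm s}_{\rm key}$ is defined in the same way with $k/r\to0$. A problem is *securely feasible*, without a key or with a vanishing key, if the corresponding region contains a tuple with all coordinates positive.

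The definition in [1] is written with $R_i\le t_i/r$, while its outer bound and the later work [6] use equality. The inequality replaces our regions by their downward closures. All our theorems hold under either convention.

## III. Capacity Gain from One Key Bit

**Theorem 1 (One Key Bit).** *There are a problem with 318 messages and three eavesdroppers, weights $\ell_i\in\{1,2\}$, and a constant $\epsilon_0>0$ with the following properties.*

1. *Every keyless $(\epsilon_0,\epsilon_0)$ code, of any length $r$, has $t_i=0$ for all $i$. In particular, $\mathcal C^{\rm s}=\{\mathbf 0\}$.*
2. *For every $t\ge2$, there is a binary linear $(0,0)$ code with $t_i=\ell_it$, $r=219t+1$ and $k=1$. The limiting tuple $\mathbf R^*=(\ell_i/219)_i$ lies on the boundary of the non-secure capacity region.*

The problem is constructed in Section IV. The converse uses only the joint distribution of $Y$ and the messages, so it also holds if the server has unlimited private randomness. We note three consequences.

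1. **Weak and strong secrecy differ.** The key encrypts one parity bit of the messages. Sending that bit in the clear gives keyless $(0,1)$ codes. Thus $\mathbf R^*$ is achievable when $\delta/r\to0$ is required, but no nonzero tuple is achievable when $\delta\to0$ is required.
2. **The strong converse fails.** If the bit is omitted and the receivers assume that it is zero, we obtain keyless $(1/2,0)$ codes of rate $\mathbf R^*$.
3. **Information inequalities miss the obstruction.** The entropy functions of the keyless $(0,1)$ codes, divided by $r$, have a limit point that satisfies every decoding and security constraint exactly. Hence $\mathbf R^*$ lies in the polymatroidal bound of [1], with the security constraint imposed for each eavesdropper. It remains there after all unconditional linear information inequalities are added.

Nor can the need for the key be recognized in general.

**Theorem 2.** *Suppose we are given a problem with three eavesdroppers and a positive rational tuple $\mathbf R$ that is approached by $(0,0)$ codes with one key bit. No algorithm decides whether $\mathcal C^{\rm s}=\{\mathbf 0\}$ or $\mathbf R\in\mathcal C^{\rm s}$, even under the promise that one of the two holds.*

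The proof is in Appendix D.

## IV. Construction from Group Presentations

### A. Presentations

A *presentation* $\mathcal P=(\Gamma,\mathcal R,F)$ consists of a finite set $\Gamma$ of generators containing an element $1$, a set of relations $\mathcal R\subseteq\Gamma^3$, and a subset $F\subseteq\Gamma$. We write the relation $(f,g,h)$ as $fg=h$. The relations $1g=g$ and $g1=g$ are always included.

A *finite solution* consists of elements $\alpha_g$ of a finite group such that $\alpha_f\alpha_g=\alpha_h$ for all $(f,g,h)\in\mathcal R$, and $\alpha_g\ne1$ for some $g\in F$.

A *matrix solution of size $t$ and defect $k$* consists of invertible binary $t\times t$ matrices $L_g$, with $L_1=I$, such that the matrices $L_g$, $g\in F$, have no common nonzero fixed vector and

$$\sum_{(f,g,h)\in\mathcal R}\operatorname{rank}(L_fL_g+L_h)\le k .$$

**Example 1.** Let $\mathcal P_0$ have $\Gamma=\{1,a,b,c,d_1,d_2,d_3\}$, $F=\{a\}$, and the additional relations

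$$ab=d_1,\quad ad_1=d_2,\quad ba=d_2,\quad ca=d_3,\quad bc=d_3 .$$

They say that $bab^{-1}=a^2$ and $cac^{-1}=b$, and so present Baumslag's group [17].

There is no finite solution, by the following classical argument. In a finite group, $a$ and $b$ have the same order $N$. Then $a=b^Nab^{-N}=a^{2^N}$, so $N$ divides $2^N-1$. If $N>1$, let $p$ be its least prime factor. The order of $2$ modulo $p$ divides both $N$ and $p-1$, so it equals $1$, which is impossible. Hence $a=1$.

There is, however, a matrix solution of defect $1$ for every $t\ge2$. Let $\theta$ generate the field $\mathbb F_{2^t}$ over $\mathbb F_2$, and let $\nu,\nu^2,\dots,\nu^{2^{t-1}}$ be a normal basis. Define invertible $\mathbb F_2$-linear maps by

$$L_a(x)=\theta x,\qquad L_b(x)=x^2,\qquad L_c(\theta^j)=\nu^{2^j}\quad(0\le j<t).$$

Put $L_{d_1}=L_aL_b$, $L_{d_2}=L_a^2L_b$ and $L_{d_3}=L_cL_a$. Since $L_bL_a=L_a^2L_b$, only the relation $bc=d_3$ can fail. The maps $L_bL_c$ and $L_cL_a$ agree on $1,\theta,\dots,\theta^{t-2}$, so their difference has rank at most one. Finally, $L_a$ fixes no nonzero vector. ∎

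### B. Symbols and Rules

Given $\mathcal P$, introduce the *symbols* $p_1,p_2,p_3,p_4,q,q'$ and $u_g,v_g,w_g$ for $g\in\Gamma$. In the linear code, $p_1,\dots,p_4$ will be independent uniform vectors in $\mathbb F_2^t$, and

$$
\begin{gathered}
u_g=p_1+L_gp_2,\qquad v_g=p_2+L_gp_3,\qquad w_g=p_1+L_gp_3,\\
q=(p_1+p_3,\ p_2+p_4),\qquad q'=(p_1+p_3,\ p_2+p_3+p_4).
\end{gathered}\tag{1}
$$

A *rule* $s\leftarrow S$ asks that the symbol $s$ be determined by the symbols in $S$. The following triples are called *lines*:

$$\{p_1,p_2,u_g\},\ \{p_2,p_3,v_g\},\ \{p_1,p_3,w_g\}\quad(g\in\Gamma),\qquad \{u_f,v_g,w_h\}\quad((f,g,h)\in\mathcal R).$$

The *basic rules* say that each member of a line is determined by the other two, and that

$$p_2\leftarrow\{u_1\}\cup\{u_g:g\in F\}.\tag{2}$$

Six more rules will control the message lengths:

$$
\begin{gathered}
q\leftarrow\{p_1,\dots,p_4\},\qquad q'\leftarrow\{p_1,\dots,p_4\},\qquad w_1\leftarrow\{q\},\\
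w_1\leftarrow\{q'\},\qquad p_3\leftarrow\{q,q'\},\qquad p_4\leftarrow\{q,p_2\}.
\end{gathered}\tag{3}
$$

### C. The Index Coding Problem

A symbol may have several rules, whereas a message has only one receiver. We bridge this difference with auxiliary messages, in the spirit of the multiple-unicast reduction of [18].

List the rules for $s$ as $s\leftarrow S_1,\dots,s\leftarrow S_{n_s}$. Unless $s$ is one of $p_1,\dots,p_4$, choose the order so that $S_1\subseteq\{p_1,\dots,p_4\}$. Create messages $s^{(1)},\dots,s^{(n_s)}$, called the *copies* of $s$, and identify $s$ with its last copy. For $2\le j\le n_s$, create two *helpers* $z_{s,j}$ and $z'_{s,j}$. The receivers are $(s^{(1)}\,|\,S_1)$ and, for $2\le j\le n_s$,

$$(z'_{s,j}\,|\,z_{s,j},s^{(j-1)}),\qquad(z_{s,j}\,|\,z'_{s,j},S_j),\qquad(s^{(j)}\,|\,z_{s,j},z'_{s,j}).\tag{4}$$

The symbols $p_4,q,q'$ have one rule each, and hence no helpers. The eavesdroppers are as follows.

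- $E_1$ consists of all copies of $p_1$, $p_2$ and the $u_g$, together with the helpers $z_{p_3,j}$.
- $E_2$ consists of all copies of $p_3$ and $p_4$, together with the helpers $z_{s,j}$ for $s\ne p_3$.
- $E_3$ consists of all copies of all symbols.

Call this problem $\mathcal I(\mathcal P)$. Give $q$ and $q'$ weight $\ell_i=2$, and all other messages weight $1$. Call $p_1,\dots,p_4$ and the unprimed helpers *free*. Let $\Lambda$ be the total weight of the messages that are not free.

**Proposition 1.** *If $\mathcal P$ has a matrix solution of size $t$ and defect $k$, then $\mathcal I(\mathcal P)$ has a binary linear $(0,0)$ code with $t_i=\ell_it$, $r=\Lambda t+k$ and $k$ key bits. The tuple $(\ell_i/\Lambda)_i$ meets an outer bound on the non-secure capacity region with equality.*

**Proposition 2.** *If $\mathcal P$ has no finite solution, then there is $\epsilon_0>0$ such that every keyless $(\epsilon_0,\epsilon_0)$ code for $\mathcal I(\mathcal P)$ has $t_i=0$ for all $i$.*

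These are proved in Appendices A and C.

**Example 2.** The presentation $\mathcal P_0$ has 7 generators and 18 relations. It gives 27 symbols, 39 lines and $3\cdot39+1+6=124$ rules. Thus $\mathcal I(\mathcal P_0)$ has 124 copies and 97 pairs of helpers, or 318 messages. Their total weight is 320 and 101 of them are free, so $\Lambda=219$. Example 1 and the two propositions now prove Theorem 1. ∎

## V. One or Two Eavesdroppers

Call $S\subseteq[n]$ *closed* if $A_i\subseteq S$ implies $i\in S$. Let $\operatorname{cl}(S)$ be the least closed set containing $S$, which is computable in polynomial time. The next result extends the one-eavesdropper feasibility criterion of [1], [3].

**Theorem 3 (Two Eavesdroppers).** *Let $m=2$ and $E_0=E_1\cap E_2$. The following are equivalent.*

1. *The problem is securely feasible with a vanishing key.*
2. *$E_1$ and $E_2$ are closed, and $\operatorname{cl}(E_0\cup\{p\})\cap(E_1\cup E_2)=E_0$ for every $p\notin E_1\cup E_2$.*
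3. *There is a keyless linear $(0,0)$ code in which all messages have the same positive length.*

Thus Theorem 1 cannot hold with fewer eavesdroppers.

For one eavesdropper and up to four messages, it was found in [1] that composite coding needs no key if each receiver of a protected message knows two messages unknown to the eavesdropper. The same condition removes the key for any number of messages and for arbitrary codes.

**Theorem 4.** *Let $m=1$. If $|A_i\setminus E_1|\ge2$ for every $i\notin E_1$, then $\mathcal C^{\rm s}=\mathcal C^{\rm s}_{\rm key}$.*

The proof changes the message lengths by $o(r)$ bits. Some change is unavoidable.

**Theorem 5.** *There are a problem with $m=1$, $E_1=\emptyset$ and $|A_i|\ge2$ for all $i$, weights $\ell_i\in\{1,2,4\}$, and $\epsilon_0>0$ such that the following holds. For every $t\ge2$, the lengths $t_i=\ell_it$ admit a $(0,0)$ code with one key bit, but no keyless $(\epsilon_0,\epsilon_0)$ code of any length $r$.*

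The proofs are in Appendices E–G. We do not determine whether $\mathcal C^{\rm s}=\mathcal C^{\rm s}_{\rm key}$ for all problems with two eavesdroppers, or for all problems with one eavesdropper outside the condition of Theorem 4.

## Appendix A: Proof of Proposition 1

We use a standard coset code.

**Lemma 1.** *Let $W$ be uniform on $\mathbb F_2^D$. Let $\lambda_i(W)\in\mathbb F_2^{t_i}$ and $\beta(W)\in\mathbb F_2^k$ be linear, with $\lambda=(\lambda_i)_i$ injective. Suppose that*

1. *each $\lambda_i$ is a linear function of $\beta$ and $\lambda_{A_i}$;*
2. *$\lambda_i(W)$ is uniform and independent of $\lambda_{E_j}(W)$ whenever $i\notin E_j$.*

*Then there is a linear $(0,0)$ code with $k$ key bits and $r=\sum_it_i-D+k$.*

*Proof.* Fix a complement of the image of $\lambda$, and write $X_{[n]}=\lambda(W)+T$ with $T$ in that complement. Send $T$ and $M+\beta(W)$. Then $W$ is uniform and independent of $Y$. Given $Y$, each $X_i$ equals $\lambda_i(W)$ plus a known constant. The first condition gives decoding, and the second gives security. ∎

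Let $W$ consist of one vector in $\mathbb F_2^t$ for each free message. Give every copy of a symbol the value of that symbol in (1), and put $z'_{s,j}=z_{s,j}+s$. Let $\beta$ consist of $k$ linear functionals of $p_3$ that determine $(L_fL_g+L_h)p_3$ for every relation. Since

$$u_f+L_fv_g+w_h=(L_fL_g+L_h)p_3$$

and the matrices are invertible, the rules of every line hold given $\beta$. Rule (2) holds because $u_1+u_g=(I+L_g)p_2$ and there is no common nonzero fixed vector. The rules (3) follow directly from (1). Hence every receiver satisfies the first condition of Lemma 1.

For each eavesdropper, the forms it knows depend only on the free messages it knows. It therefore suffices to check that every other form is onto as a function of the remaining free messages.

- For $E_3$, the other forms are $z_{s,j}$ and $z_{s,j}+s$, which are onto in $z_{s,j}$.
- For $E_1$, the forms $p_3,p_4,v_g,w_g,q,q'$ and $z'_{p_3,j}$ are onto in $(p_3,p_4)$. The remaining ones contain an unknown $z_{s,j}$.
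- For $E_2$, the forms $p_1,p_2,u_g,v_g,w_g,q,q'$ and $z'_{s,j}$ with $s\ne p_3$ are onto in $(p_1,p_2)$. The remaining ones contain an unknown $z_{p_3,j}$.

Lemma 1 now gives the code.

For the last assertion, consider a party that knows $Y$ and the free messages in any non-secure code. It can decode $s^{(1)},z'_{s,2},s^{(2)},\dots$ in turn, first for each symbol other than $p_1,\dots,p_4$ and then for these four. By Fano's inequality, the rates of the non-free messages sum to at most $1$. The tuple $(\ell_i/\Lambda)_i$ attains this bound. ∎

## Appendix B: Stability of the Basic Rules

Throughout, we consider a sequence of finite probability spaces whose alphabets may vary. An event holds *whp* if its probability is $1-o(1)$. We freely discard finitely many terms of the sequence.

Write $X\preceq Z$ if $X=\Phi(Z)$ whp for some functions $\Phi$. Write $X\equiv Z$ if also $Z\preceq X$. Say that $X$ is *near-uniform given $Z$* if the law of $(X,Z)$ is within $o(1)$, in total variation, of the product of the uniform law on the alphabet of $X$ and the law of $Z$. When $Z$ is constant, we say that $X$ is *near-uniform*.

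The relation $\preceq$ is transitive. Near-uniformity given $Z$ implies near-uniformity given any $Z'\preceq Z$. A pair $(X,Z)$ is near-uniform exactly when $Z$ is near-uniform and $X$ is near-uniform given $Z$.

**Lemma 2.** *In a sequence of keyless codes with $\epsilon,\delta\to0$, one can condition on values of $Y$ so that $X_i\preceq X_{A_i}$ for all $i$, and $X_i$ is near-uniform given $X_{E_j}$ for all $i\notin E_j$.*

*Proof.* For $i\notin E_j$, we have $I(X_i;Y|X_{E_j})=t_i-H(X_i|X_{E_j},Y)$. This is the average over $y$ of the divergence of $P_{X_iX_{E_j}|y}$ from $\mathrm{Unif}\times P_{X_{E_j}|y}$. The sum of these divergences and the conditional error probability has mean at most $mn\delta+\epsilon$. Choose $y$ for which the sum is at most its mean, and apply Pinsker's inequality. ∎

**Lemma 3.** *Let $X$ and $X'$ have alphabets $\mathcal X$ and $\mathcal X'$.*

*(a) If $X$ is near-uniform given $Z$ and $X\preceq(X',Z)$, then $|\mathcal X|\le(1+o(1))|\mathcal X'|$. If also $|\mathcal X'|\le(1+o(1))|\mathcal X|$, then $X'$ is near-uniform given $Z$ and $X'\preceq(X,Z)$.*

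*(b) If $Z$ is near-uniform given $(X,X')$, then a relation among $X,X',Z$ that holds whp still does so when $Z$ is replaced by a suitable constant. In particular, $X\preceq(X',Z)$ implies $X\preceq X'$.*

*Proof.* For (a), let $X=\Phi(X',Z)$ whp. Let $I_z$ be the image of $\Phi(\cdot,z)$, and let $J_z$ be the set of values with exactly one preimage. Near-uniformity gives $\mathsf E|I_Z|=(1-o(1))|\mathcal X|$, which proves the first claim.

Since $|\mathcal X'|\ge2|I_z|-|J_z|$, the extra hypothesis gives $\mathsf E|J_Z|=(1-o(1))|\mathcal X|$. So whp $X\in J_Z$ and $X'$ is its unique preimage. Taking preimages is injective on $J_Z$ and covers a fraction $1-o(1)$ of $\mathcal X'$ on average. This proves the second claim.

Part (b) follows by averaging over an independent uniform $Z$. ∎

We call an application of (b) *freezing* $Z$. For alphabets of binary strings, the first claim of (a) is an exact inequality between lengths.

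We also need the homomorphism test of Ben-Or, Coppersmith, Luby and Rubinfeld [16].

**Lemma 4 ([16]).** *Let $G$ be a finite group. If $\mu:G\to G$ satisfies $\mu(xy)\ne\mu(x)\mu(y)$ for a fraction $\eta<2/9$ of the pairs $(x,y)$, then $\mu$ differs from some endomorphism on at most $2\eta|G|$ elements.*

**Lemma 5.** *Let $p_1,p_2,p_3,u_g,v_g,w_g$ take values in $\Omega=\{0,1\}^t$, where $t\ge1$ may vary. Suppose that $(p_1,p_2,p_3)$ is near-uniform and that $s\preceq S$ for every basic rule $s\leftarrow S$. Then $\mathcal P$ has a finite solution.*

*Proof.* Put $N=2^t$. By Lemma 3(a), any triple of these symbols that determines $(p_1,p_2,p_3)$ is near-uniform. We use this repeatedly.

**Step 1: A finite group.** Write $u,v,w$ for $u_1,v_1,w_1$. There are maps $\pi_u:\Omega\to\Omega$ with $p_1=\pi_u(p_2)$ whp. Since $(u,p_2)$ is near-uniform and $p_2\preceq(u,p_1)$, these maps are injective outside sets of average size $o(N)$. We may therefore take them to be permutations. Likewise, there are permutations with $p_2=\sigma_v(p_3)$ and $p_1=\tau_w(p_3)$ whp.

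Let $d$ be the normalized Hamming distance on permutations. It is invariant under left and right multiplication. Since $p_3$ is near-uniform given $(u,v,w)$,

$$\mathsf E\,d(\pi_u\sigma_v,\tau_w)=o(1).$$

Write $v=\Phi(u,w)$ whp. Both $(u,v)$ and $(u,w)$ are near-uniform. We can therefore fix a value $u_0$ such that $v_*=\Phi(u_0,w)$ is near-uniform and $\mathsf E\,d(\pi_{u_0}\sigma_{v_*},\tau_w)=o(1)$. With $\rho_u=\pi_{u_0}^{-1}\pi_u$, this gives

$$\mathsf E\,d(\rho_u\sigma_v,\sigma_{v_*})=o(1).\tag{5}$$

Let $\eta\to0$ sufficiently slowly. As $v\preceq(p_2,p_3)$, a fixed function recovers $v$ from $(\sigma_v(x),x)$ for almost all $(v,x)$. Let $V$ be the set of $v$ for which it fails on at most $\eta N$ values of $x$. Then $|V|=(1-o(1))N$, and the permutations $\sigma_v$, $v\in V$, have pairwise distances at least $1-2\eta$.

For $j\ge1$, let $K_j$ be the set of permutations $\rho$ such that all but at most $j\eta N$ elements $v\in V$ have a *partner* $v'\in V$ satisfying

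$$d(\rho\sigma_v,\sigma_{v'})\le j\eta .$$

Apply Markov's inequality to (5), and apply the preceding separation argument to $u\preceq(p_1,p_2)$. We obtain a set $U$ of size $(1-o(1))N$ such that the permutations $\rho_u$, $u\in U$, lie in $K_1$ and have pairwise distances at least $1-2\eta$.

For bounded $j,j'$, the following statements hold.

- Partners are unique, and distinct elements have distinct partners, because the $\sigma_v$ are far apart. Hence $K_j^{-1}=K_j$ and $K_jK_{j'}\subseteq K_{j+j'}$.
- For $\rho,\rho'\in K_j$, some $v$ has a partner under both. According as the partners agree or differ, $d(\rho,\rho')\le2j\eta$ or $d(\rho,\rho')\ge1-(2j+2)\eta$. In the first case, call $\rho$ and $\rho'$ *close*. Closeness is an equivalence relation on $K_j$.
- Each element of $K_j$ gives $(1-o(1))N$ pairs $(v,v')$, and elements that are not close share no pair. Hence $K_j$ has at most $(1+o(1))N$ classes.

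Now let $\rho\in K_4$. The sets $\{\rho\rho_u:u\in U\}$ and $\{\rho_u:u\in U\}$ each meet $(1-o(1))N$ classes of $K_5$, so they meet a common class. Thus $\rho$ is close to some $\rho_{u'}\rho_u^{-1}\in K_2$.

Let $G$ be the set of classes of $K_2$. Define the product of two classes to be the class close to the product of their representatives. Distances in $K_j$ are uniformly $o(1)$ or $1-o(1)$, so this operation is well defined and associative. It has an identity and inverses. Therefore $G$ is a group, and $|G|=(1+o(1))N$. Fix a representative $\hat x$ of each $x\in G$. Then $d(\hat x\hat y,\widehat{xy})=o(1)$ uniformly in $x,y$.

**Step 2: Coordinates.** For $u\in U$, let $\gamma(u)$ be the class of $\rho_u$. The map $\gamma$ is injective and covers a fraction $1-o(1)$ of $G$.

Since $u\preceq(p_1,p_2)$, averaging gives a point $\omega_0\in\Omega$ such that, for independent uniform $x,y\in G$, we have $x\preceq\hat x(\omega_0)$ and $\hat x\hat y(\omega_0)=\widehat{xy}(\omega_0)$ whp. Choose $\chi:\Omega\to G$ with $\chi(\hat x(\omega_0))=x$ whp. By Lemma 3(a), $\hat y(\omega_0)$ is near-uniform on $\Omega$. Hence, for independent uniform $x\in G$ and $\omega\in\Omega$,

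$$\chi(\omega)\equiv\omega,\qquad\chi(\hat x(\omega))=x\,\chi(\omega)\ \text{ whp}.\tag{6}$$

By averaging again, some $v_0\in V$ has a partner under all but $o(N)$ of the representatives $\hat x$, and these partners are distinct. So there is an injective map $\gamma'$, defined on all but $o(N)$ values of $v$, such that $d(\sigma_v,\widehat{\gamma'(v)}\sigma_{v_0})\le2\eta$. Put

$$\xi_1=\chi(\pi_{u_0}^{-1}(p_1)),\qquad\xi_2=\chi(p_2),\qquad\xi_3=\chi(\sigma_{v_0}(p_3)).$$

Then $\xi_j\equiv p_j$, and $(\xi_1,\xi_2,\xi_3)$ is near-uniform on $G^3$. By (6), whp $\xi_1=\gamma(u)\xi_2$ and $\xi_2=\gamma'(v)\xi_3$. Thus

$$u_1\equiv\xi_1\xi_2^{-1},\qquad v_1\equiv\xi_2\xi_3^{-1}.\tag{7}$$

**Step 3: Endomorphisms.** Fix $g\in\Gamma$. We have $\xi_1\xi_2^{-1}\preceq(v_g,w_g)$ and $\xi_2\preceq(v_g,\xi_3)$. Multiply these two expressions and freeze $v_g$, which is near-uniform given $(\xi_1,\xi_3,w_g)$. This gives functions $\kappa$ and $\vartheta$ with

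$$\xi_1=\kappa(w_g)\,\vartheta(\xi_3)\quad\text{whp}.\tag{8}$$

Next, $\xi_1\preceq(u_g,\xi_2)$ and $w_g\preceq(u_g,\xi_2\xi_3^{-1})$. Substitute these expressions in (8) and freeze $u_g$, which is near-uniform given $(\xi_2,\xi_3)$. We obtain functions $\Phi_1,\Phi_2:G\to G$ such that $\Phi_1(xy)=\Phi_2(x)\vartheta(y)$ for almost all $(x,y)$. Hence, for a suitable fixed $y_0$ and almost all $(x,y)$,

$$\Phi_1(xy_0)^{-1}\Phi_1(xy_0y)=\vartheta(y_0)^{-1}\vartheta(y_0y)=:\mu(y).$$

Thus $\Phi_1(xy)=\Phi_1(x)\mu(y)$ for almost all $(x,y)$. Expanding $\Phi_1(xyy')$ in two ways shows that $\mu(yy')=\mu(y)\mu(y')$ for almost all $(y,y')$.

By Lemma 4, $\mu$ agrees with an endomorphism $\alpha_g$ on a fraction $1-o(1)$ of $G$. Therefore $\vartheta(y)=C\alpha_g(y)$ for a constant $C$ and almost all $y$. Equation (8) gives $\xi_1\alpha_g(\xi_3)^{-1}\preceq w_g$. Using (7), we also get

$$
\begin{aligned}
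\xi_1\alpha_g(\xi_2)^{-1}&=\xi_1\alpha_g(\xi_3)^{-1}\cdot\alpha_g(\xi_2\xi_3^{-1})^{-1}\preceq(w_g,v_1)\preceq(u_g,v_1),\\
\xi_2\alpha_g(\xi_3)^{-1}&=(\xi_1\xi_2^{-1})^{-1}\cdot\xi_1\alpha_g(\xi_3)^{-1}\preceq(u_1,w_g)\preceq(u_1,v_g).
\end{aligned}
$$

In the first line, freeze $v_1$, which is near-uniform given $(p_1,p_2)$. In the second, freeze $u_1$, which is near-uniform given $(p_2,p_3)$. All three group-valued expressions are near-uniform, so Lemma 3(a) yields

$$u_g\equiv\xi_1\alpha_g(\xi_2)^{-1},\qquad v_g\equiv\xi_2\alpha_g(\xi_3)^{-1},\qquad w_g\equiv\xi_1\alpha_g(\xi_3)^{-1}.\tag{9}$$

**Step 4: The relations hold exactly.** We have $\xi_3\preceq(p_1,w_g)\preceq(\xi_1,\alpha_g(\xi_3))$. Freezing $\xi_1$ gives $\xi_3\preceq\alpha_g(\xi_3)$. By Lemma 3(a), the subgroup $\alpha_g(G)$ has index $1+o(1)$. Hence $\alpha_g$ is an automorphism.

Let $(f,g,h)\in\mathcal R$. By (9), the pair $(u_f,v_g)$ determines both $\xi_1\alpha_h(\xi_3)^{-1}$ and

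$$\xi_1\alpha_f(\xi_2)^{-1}\cdot\alpha_f\big(\xi_2\alpha_g(\xi_3)^{-1}\big)=\xi_1\big(\alpha_f\alpha_g(\xi_3)\big)^{-1}.$$

It therefore determines $\alpha_h(\xi_3)\big(\alpha_f\alpha_g(\xi_3)\big)^{-1}$. The pair is near-uniform given $\xi_3$, so freezing it shows that this expression equals a constant $C$ whp. The solutions of $\alpha_h(y)=C\,\alpha_f\alpha_g(y)$ form a coset of the subgroup on which $\alpha_h$ and $\alpha_f\alpha_g$ agree. That subgroup thus contains more than half of $G$, and so $\alpha_h=\alpha_f\alpha_g$.

Finally, suppose that $\alpha_g$ is the identity for every $g\in F$, in infinitely many terms of the sequence. Along these terms, (2), (7) and (9) give $\xi_2\preceq u_1$. But $\xi_2$ is near-uniform given $u_1$, so $|G|\le1+o(1)$. This contradicts $N\ge2$. Hence the $\alpha_g$ form a finite solution in $\operatorname{Aut}(G)$. ∎

## Appendix C: Proof of Proposition 2

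Suppose that no $\epsilon_0$ works. Then there is a sequence of keyless codes with $\epsilon,\delta\to0$, each having a message of positive length. Condition as in Lemma 2. We denote each message by its name, and its length by $t(\cdot)$.

**All rules hold.** By (4), for $j\ge2$,

$$s^{(j)}\preceq(z_{s,j},s^{(j-1)}),\qquad s^{(j)}\preceq(z'_{s,j},S_j).$$

Each helper is near-uniform given $X_{E_3}$, which contains all copies. Freezing the helper gives $s^{(j)}\preceq s^{(j-1)}$ and $s^{(j)}\preceq S_j$. Also $s^{(1)}\preceq S_1$. Hence $s\preceq S_j$ for every $j$. Moreover, every message is near-uniform, since it lies outside some $E_j$.

**The lengths agree.** Given $p_1\in E_1$, each of $p_3$ and $w_g$ is near-uniform and determines the other. So $t(p_3)=t(w_g)$ by Lemma 3(a). The same argument given $p_3\in E_2$ shows that $t(p_1)=t(w_g)$. Treating the lines $\{p_2,p_3,v_g\}$ in the same way, we find that $p_1,p_2,p_3,v_g,w_g$ all have one length $t$.

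Since $u_g\in E_1$ and $v_1\notin E_1$, the pair $(u_g,v_1)$ is near-uniform. As $u_g\preceq(w_g,v_1)$, we get $t(u_g)\le t$.

**The triple $(p_1,p_2,p_3)$ is near-uniform.** By (3), there are functions such that whp

$$w_1=\Phi(q)=\Phi'(q'),\qquad p_3=\Psi(q,q').$$

So whp $p_3$ lies in a set that is determined by $q$ and has at most $|\Phi'^{-1}(\Phi(q))|$ elements. The pair $(p_3,q)$ is near-uniform, because $p_3\in E_2$ and $q\notin E_2$. Also $\Phi(q)$ is near-uniform on $t$ bits, and the fibers of $\Phi'$ have average size $2^{t(q')-t}$. Therefore

$$1-o(1)\le\mathsf E\min\big\{1,\ 2^{-t}|\Phi'^{-1}(\Phi(q))|\big\}\le2^{t(q')-2t}+o(1),$$

and so $t(q')\ge2t$.

Now $q'$ is near-uniform given $(p_3,p_4)$, and $q'\preceq(p_1,p_2,p_3,p_4)$. Lemma 3(a) shows that $(p_1,p_2)$ is near-uniform given $(p_3,p_4)$. Hence $(p_1,p_2,p_3)$ is near-uniform. From $p_1\preceq(u_g,p_2)$ we then obtain $t(u_g)=t$.

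**Conclusion.** If $t\ge1$ infinitely often, Lemma 5 gives a finite solution, contrary to the hypothesis. So $t=0$ eventually.

Since $q$ is near-uniform given $(p_3,p_4)$, rule $q\leftarrow\{p_1,\dots,p_4\}$ gives $t(q)\le2t=0$. Then $p_4\preceq(q,p_2)$ gives $t(p_4)=0$. Every symbol, and hence every copy, is now constant whp. Being near-uniform, it has length zero.

Each $z'_{s,j}$ is near-uniform given $z_{s,j}$, because $z_{s,j}$ belongs to $E_1$ or $E_2$ while $z'_{s,j}$ belongs to neither. Thus (4) gives $t(z'_{s,j})=0$, and then $t(z_{s,j})=0$. All lengths are zero, which is a contradiction. ∎

## Appendix D: Proof of Theorem 2

Slobodskoi [19] proved that the following problem is undecidable: given a finitely presented group and a word $\omega$, does some homomorphism to a finite group send $\omega$ to a nonidentity element? This is also the starting point of [10], [11].

By adding generators for inverses and prefixes of words, we may write all relations in the form $fg=h$ and assume that $\omega$ is a generator. Add generators $\kappa,\omega',\omega''$ with relations $\kappa\omega=\omega''$ and $\omega'\kappa=\omega''$. Adjoin the generators and relations of $\mathcal P_0$, sharing only the generator $1$, and set $F=\{a,\omega,\omega'\}$. Call the result $\mathcal P$, and let $\mathbf R=(\ell_i/\Lambda)_i$.

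Use Example 1 for the generators of $\mathcal P_0$ and the identity matrix for all others. This is a matrix solution of defect $1$ for every $t\ge2$. By Proposition 1, $\mathbf R$ is approached with one key bit.

Suppose that $\omega$ is trivial in every finite quotient. Then so are its conjugate $\omega'$ and, by Example 1, the generator $a$. Hence $\mathcal P$ has no finite solution, and $\mathcal C^{\rm s}=\{\mathbf 0\}$ by Proposition 2.

Otherwise, take the regular representation over $\mathbb F_2$ of a finite quotient in which $\omega\ne1$. If its dimension is $t$, the fixed space of $L_\omega$ has dimension $t/\operatorname{ord}(\omega)\le t/2$. Choose an invertible $L_\kappa$ that moves this space to one meeting it only in zero. Put $L_{\omega'}=L_\kappa L_\omega L_\kappa^{-1}$ and $L_{\omega''}=L_\kappa L_\omega$, and use the identity for the generators of $\mathcal P_0$. This is a matrix solution of defect $0$, so $\mathbf R\in\mathcal C^{\rm s}$ by Proposition 1. ∎

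## Appendix E: Proof of Theorem 3

Statement 3 clearly implies statement 1.

**Statement 1 implies statement 2.** Take codes approaching a positive tuple $\mathbf R$ with $k/r\to0$. Along a subsequence, let $h(S)=\lim H(X_S|Y,M)/r$, and write $h(S|S')=h(S\cup S')-h(S')$. Fano's inequality gives $h(\operatorname{cl}(S)|S)=0$. For $i\notin E_j$, we have $H(X_i|X_{E_j},Y,M)\ge t_i-\delta-k$, and so

$$h(i|S)=R_i>0\qquad\text{for all }S\subseteq E_j .\tag{10}$$

Thus each $E_j$ is closed.

Suppose that $p\notin E_1\cup E_2$ and $i\in\operatorname{cl}(E_0\cup\{p\})\cap(E_1\setminus E_2)$. Then $h(\{i,p\}|E_0)=h(p|E_0)=R_p$. But (10) also gives

$$h(\{i,p\}|E_0)=h(i|E_0)+h(p|E_0\cup\{i\})=R_i+R_p,$$

a contradiction. The case $i\in E_2\setminus E_1$ is symmetric.

**Statement 2 implies statement 3.** The set $E_0$ is closed. A *walk* is an infinite sequence $i_0,i_1,\dots$ outside $E_0$ with $i_{j+1}\in A_{i_j}$. Every $i\notin E_0$ starts a walk.

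For $p\notin E_1\cup E_2$, let $D_p=\operatorname{cl}(E_0\cup\{p\})\setminus E_0$. An element $i\notin E_0$ belongs to $D_p$ exactly when every walk from $i$ visits $p$. One direction follows by induction on the construction of the closure. For the other, a walk that starts outside a closed set can stay outside it.

Suppose that $i\in D_p\cap D_{p'}$ with $p\ne p'$. Take a walk from $i$, and say that it reaches $p$ before $p'$. Every continuation from $p$ must visit $p'$. So $p\in D_{p'}$, and $D_p\subseteq D_{p'}$. By statement 2, the maximal sets $D_p$ therefore partition $[n]\setminus(E_1\cup E_2)$.

Call these sets, together with $E_1\setminus E_0$ and $E_2\setminus E_0$, the *blocks*. The union of $E_0$ with any one block is closed. For large $t$, assign pairwise linearly independent linear forms on $\mathbb F_{2^t}^2$ to the blocks. Give each message the form of its block, and give the messages in $E_0$ the zero form.

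For $i\notin E_0$, the nonempty set $A_i\setminus E_0$ either meets two blocks or lies in one block, which must then contain $i$. In both cases its forms determine the form of $i$. Each eavesdropper knows at most one nonzero form, and every message outside its set has a different nonzero form. Apply Lemma 1 with $k=0$, after factoring out any common kernel. ∎

## Appendix F: Proof of Theorem 4

Take a sequence of codes with $\epsilon,\delta,k/r\to0$. We may assume $r\to\infty$, since otherwise a subsequence is keyless. Let $P=[n]\setminus E_1$. If $P$ is empty, fix the best value of the key. Otherwise $|P|\ge3$.

Let $\mathbb F$ be the field of size $2^{k+n}$. Extend each message $i\in P$ by a symbol $Z_i\in\mathbb F$. Choose pairwise linearly independent forms $\lambda_0$ and $\lambda_i$, $i\in P$, on $\mathbb F^2$. As in Lemma 1, write $Z_P=\lambda_P(W)+T$, with $W$ uniform and independent of $T$. Broadcast $T$, and run the given code with $M$ equal to the first $k$ bits of $\lambda_0(W)$.

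A receiver in $P$ knows two of the symbols $Z_j$. It therefore recovers $W$, the key, and its own extension. For $i\in P$, the pair $(X_{[n]},M)$ is independent of $(Z_i,T)$, and $Z_i$ is independent of $T$. Hence

$$I(X_i,Z_i;Y,T\,|\,X_{E_1})=I(X_i;Y\,|\,X_{E_1})\le\delta .$$

For each $j\in E_1$, also broadcast a hash of $X_j$ of length $k+\lceil\sqrt r\rceil$. Receiver $j$ runs its decoder with all $2^k$ keys and selects an output with the right hash. For a random hash function, this adds at most $2^{-\sqrt r}$ to the error probability, so some fixed function does as well. The hashes are functions of $X_{E_1}$ and add no leakage.

The new codes are keyless, and all lengths have changed by $o(r)$. ∎

## Appendix G: Proof of Theorem 5

Use $\mathcal P_0$. Create one message of weight $1$ for each of $p_1,p_2,p_3,u_g,v_g,w_g$, with receivers

$$
\begin{gathered}
(u_g\,|\,p_1,p_2),\quad(v_g\,|\,p_2,p_3),\quad(w_g\,|\,p_1,p_3),\\
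(p_1\,|\,u_1,p_2),\quad(p_2\,|\,v_1,p_3),\quad(p_3\,|\,w_1,p_1).
\end{gathered}
$$

For each basic rule $s\leftarrow S$, add messages $z,z',e,e'$ of weights $1,1,2,4$, with receivers

$$(z\,|\,z',S),\qquad(z'\,|\,z,s),\qquad(e\,|\,z,z'),\qquad(e'\,|\,z,p_1,p_2,p_3).$$

For achievability, use the forms (1) with the matrices of Example 1. Put $z'=z+s$, $e=(z,z')$ and $e'=(z,p_1,p_2,p_3)$, where $p_1,p_2,p_3$ and the vectors $z$ are independent and uniform. Every form is onto. With the one-bit map $\beta$ of Appendix A, Lemma 1 gives a $(0,0)$ code.

For the converse, suppose that there are keyless codes with $\epsilon,\delta\to0$ and lengths $\ell_it$, where $t\ge2$ may vary. Condition as in Lemma 2, so that every message is near-uniform. Fix a basic rule $s\leftarrow S$, and write $\mathbf p=(p_1,p_2,p_3)$. All the symbols are determined by $\mathbf p$.

Lemma 3(a), applied to $e'$, shows that $(z,\mathbf p)$ is near-uniform. Since $z\preceq(z',\mathbf p)$, it follows that $z'$ is also near-uniform given $\mathbf p$. Applied to $e$, the same lemma shows that $(z,z')$ is near-uniform. Since $z'\preceq(s,z)$, it then gives

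$$s\preceq(z,z')\preceq(z',S).$$

Freezing $z'$ yields $s\preceq S$. Thus all the basic rules hold, and Lemma 5 gives a finite solution of $\mathcal P_0$. This contradicts Example 1. ∎
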